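\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks
\newtheorem{assumptionC}{C}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Yh}{\hat{\overline{Y}}}

\begin{document}

\title{\textbf{An exact comparison of calibration estimators of the mean in finite populations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We investigate which standard estimators of a finite population mean can be beaten in exact mean squared error (MSE), whatever the values of the study variable. The design is assumed to give positive probability to every sample of size $n$ from $N$ units. For $3\le n<N$, the H\'ajek estimator is shown to be admissible if and only if the inclusion probabilities take at most two values. An exact criterion is also found for the weighted ratio estimator. With $k\ge1$ auxiliary variables and $k+5\le n\le N-k-2$, the pseudo empirical likelihood (PEML) and the raking estimators are inadmissible for almost all auxiliary values. This holds both for fixed inclusion probabilities and for those proportional to an auxiliary variable. The same is true of the generalized regression (GREG) estimator for fixed unequal probabilities, whereas with one auxiliary variable it is admissible when the probabilities are affine in that variable. In every inadmissible case, a single set of calibrated weights improves the estimator for all study variables. Finally, consider rejective sampling with bounded auxiliary variables and inclusion probabilities bounded away from $0$ and $1$. Under a nondegeneracy condition, which excludes probabilities affine in the calibration variables, these estimators are dominated in large samples by estimators whose gain can be of the leading order $1/n$.
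\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\mathcal P=\{1,\ldots,N\}$ be a finite population, and let $\mathcal S$ be the family of its subsets of size $n<N$. A sample $s$ is drawn from a design $P(s)$ on $\mathcal S$ with inclusion probabilities $\pi_i>0$. The main examples below are simple random sampling without replacement (SRSWOR), the Lahiri--Midzuno--Sen (LMS) design, and $\pi$PS designs, in which $\pi_i$ is proportional to a size variable.

Unit $i$ carries an unknown value $Y_i\in\R$ and a known auxiliary vector $X_i\in\R^k$. Write $Y=(Y_1,\ldots,Y_N)^T$ and $\x_i=(1,X_i^T)^T$. The usual estimators of $\overline Y=\sum_iY_i/N$ are \emph{linear}: they have the form $\Yh=N^{-1}\sum_{i\in s}w_i(s)Y_i$, with weights that do not depend on $Y$. The Horvitz--Thompson (HT) estimator has $w_i=1/\pi_i$. A calibration estimator \citep{DS} has
\begin{equation}\label{eq:cal}
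w_i(s)=F(\x_i^T\theta_s)/\pi_i,\qquad\text{where $\theta_s$ solves}\quad\sum_{i\in s}w_i(s)\x_i=\sum_{i=1}^N\x_i .
\end{equation}
The choices $F(u)=1+u$, $F(u)=e^u$ and $F(u)=1/(1-u)$ give the GREG estimator, the raking estimator and the PEML estimator of \citet{CS}, respectively. For $k=0$, each of them reduces to the H\'ajek estimator $\sum_{i\in s}\pi_i^{-1}Y_i/\sum_{i\in s}\pi_i^{-1}$.

\citet{DC} arranged the standard estimators into classes with a common asymptotic MSE and ranked the classes under linear superpopulation models. Their ranking favours the PEML estimator under SRSWOR. For the variance and the correlation and regression coefficients under high entropy $\pi$PS designs, it favours H\'ajek weights. Such a ranking depends on the model and on the list of competitors, and it cannot separate the members of a class. Our objective is a comparison free of these limitations. We ask whether a given estimator can be replaced by one whose exact MSE is never larger, and sometimes smaller, as $Y$ ranges over $\R^N$. If it cannot, the estimator is \emph{admissible}.

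Section \ref{sec:exact} treats fixed sample sizes. We obtain a necessary and sufficient condition for the admissibility of the weighted ratio estimator, which includes the H\'ajek estimator. We then determine, up to null sets of auxiliary values, which calibration estimators can be improved by changing their weights. For designs that allow every sample, $6\le n\le N-3$ and almost all size values, this decides the admissibility of each estimator of the mean that \citet{DC} consider under SRSWOR, LMS and $\pi$PS designs. In particular, the GREG estimator is admissible under all three, while the asymptotically equivalent PEML estimator is inadmissible under all three.

Section \ref{sec:large} shows that the improvement need not disappear in large samples. Under rejective $\pi$PS sampling with a positive limiting sampling fraction and mild regularity, there is an estimator that is better than the H\'ajek estimator for every nonconstant $Y$. Its gain is of order $1/n$ whenever the study variable is correlated with size. The corresponding result is proved for general calibration estimators.

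Earlier results on admissibility in this setting are mostly affirmative. \citet{GJ} proved that the HT estimator is admissible among unbiased estimators. \citet{J2,J3,J4} established, without the restriction to unbiasedness, the admissibility of the sample mean, the HT estimator under fixed size designs, and the unweighted ratio estimator. \citet{MG} derived results of this kind by stepwise Bayes arguments, and \citet{Scott} showed that admissibility depends on the design only through its support. Recently, \citet{AL} studied minimaxity and admissibility among unbiased estimators for bounded outcomes.

Estimators with smaller \emph{asymptotic} variance than the GREG or the H\'ajek estimator are well known; see \citet{Mon} and \citet{KU}. Such results do not imply inadmissibility. Indeed, the sample mean is admissible although the regression estimator improves on it asymptotically. To our knowledge, the criterion in Theorem \ref{thm:ratio} and the domination results in Theorems \ref{thm:cal} and \ref{thm:first} are new.

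Section \ref{sec:disc} discusses the results and their limits. All proofs are in the Appendix.

\section{Comparison of estimators at fixed sample sizes}\label{sec:exact}

An estimator is a family of Borel functions of $(Y_i)_{i\in s}$, one for each $s$, and
\[
\MSE(\Yh;Y)=\sum_{s\in\mathcal S}P(s)(\Yh-\overline Y)^2 .
\]
We call a linear estimator $\Yh$ \emph{uniformly improvable} if there are a linear estimator $\Yh{}^*$ and a number $\rho<1$ such that
\begin{equation}\label{eq:ui}
\MSE(\Yh{}^*;Y)\le\rho\,\MSE(\Yh;Y)\qquad\text{for all }Y\in\R^N .
\end{equation}
Such an estimator is inadmissible. By \eqref{eq:ui}, $\Yh{}^*$ satisfies every calibration equation that $\Yh$ satisfies. By convexity, its weights can be taken as close to those of $\Yh$ as we wish, at the price of a larger $\rho<1$. Hence positive weights can be kept positive.

We use the following conditions.
\setcounter{assumptionC}{-1}
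\begin{assumptionC}\label{C0}
$P(s)>0$ for every $s\in\mathcal S$.
\end{assumptionC}
\begin{assumptionC}\label{C1}
Either $F(u)=1+u$, or $F$ is a real analytic bijection from an interval $(-\infty,u_0)$, $0<u_0\le\infty$, onto $(0,\infty)$, with $F'>0$, $F(0)=F'(0)=1$ and $F''(0)\ne0$.
\end{assumptionC}
Condition C\ref{C0} implies $0<\pi_i<1$. It holds for SRSWOR and the LMS design, and for the rejective and Rao--Sampford designs without certainty units. Condition C\ref{C1} covers the GREG, raking and PEML estimators. If \eqref{eq:cal} has no solution in a sample, we use the GREG weights there, or the HT weights if these also fail to exist. The improvements constructed below leave such samples untouched.

We begin with the case in which no improvement is available.

\begin{theorem}\label{thm:greg}
Suppose that $\pi_i$ is an affine function of $X_i$, and that $\{\x_i:i\in s\}$ spans $\R^{k+1}$ whenever $P(s)>0$. Then no linear estimator dominates the GREG estimator. If $k\le1$, the GREG estimator is admissible among all estimators.
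\end{theorem}

For a positive scalar size variable, the ratio and the product estimators are
\[
\Yh_{RA}=\overline X\,\Yh_{HT}/\hat{\overline X}_{HT}\qquad\text{and}\qquad\Yh_{PR}=\Yh_{HT}\hat{\overline X}_{HT}/\overline X .
\]
The ratio estimator becomes the H\'ajek estimator for $X_i\equiv1$ and the HT estimator for $X_i=\pi_i$.

\begin{theorem}\label{thm:ratio}
Suppose that C\ref{C0} holds, $3\le n<N$ and $X_i>0$ for all $i$. Then $\Yh_{RA}$ is admissible if the three vectors
\begin{equation}\label{eq:three}
(X_i)_{i=1}^N,\qquad(\pi_i)_{i=1}^N,\qquad\big(X_i\pi_i/(1-\pi_i)\big)_{i=1}^N
\end{equation}
are linearly dependent, and it is uniformly improvable otherwise. In particular, the H\'ajek estimator is admissible if and only if the $\pi_i$'s take at most two distinct values.
\end{theorem}

We now turn to \eqref{eq:cal} with $k\ge1$. The design may be chosen without reference to the $X_i$'s, or it may use their first coordinates $X_{i1}>0$ as sizes. For the second situation, consider
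\begin{equation}\label{eq:kappa}
\pi_i=\frac nN\Big\{1-\kappa+\kappa\,\frac{X_{i1}}{\overline X_1}\Big\},\qquad0\le\kappa\le1 .
\end{equation}
SRSWOR, the LMS design and $\pi$PS designs have $\kappa=0$, $\kappa=(N-n)/\{n(N-1)\}$ and $\kappa=1$, respectively. Below, ``almost every $X$'' refers to Lebesgue measure on $X=(X_1,\ldots,X_N)$.

\begin{theorem}\label{thm:cal}
Suppose that C\ref{C1} holds, $k\ge1$ and $k+5\le n\le N-k-2$.\\
$(i)$ Fix a design that satisfies C\ref{C0} and whose inclusion probabilities are not all equal. For almost every $X$, the calibration estimator is uniformly improvable.\\
$(ii)$ Let $F$ be nonlinear, and fix $\kappa\in[0,1]$. For almost every $X$ with positive first coordinates, the calibration estimator is uniformly improvable under every design that satisfies C\ref{C0} and \eqref{eq:kappa}.
\end{theorem}

Within these two families of designs, the only case left out of Theorem \ref{thm:cal} is the GREG estimator under \eqref{eq:kappa}. That case is covered by Theorem \ref{thm:greg}. For one size variable, we obtain the following classification.

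\begin{theorem}\label{thm:table}
Let $k=1$ and $6\le n\le N-3$. For almost every $X\in(0,\infty)^N$, the entries of Table \ref{tab} hold under SRSWOR, under the LMS design, and under every $\pi$PS design that satisfies C\ref{C0}.
\end{theorem}

\begin{table}[h]
\centering
\caption{Admissible (A) and uniformly improvable (I) estimators of $\overline Y$}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
Design&HT&H\'ajek&Ratio&Product&GREG&PEML\\
\hline
SRSWOR&A&A&A&I&A&I\\
\hline
LMS&A&I&I&I&A&I\\
\hline
$\pi$PS&A&I&A&A&A&I\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The entries A outside the GREG column are due to \citet{J2,J3,J4}. As in \citet{DC}, the ratio estimator in the LMS row uses the weights $1/\pi_i$. It is not the unweighted ratio estimator, which is admissible under every design.
\end{remark}

\section{Comparison of estimators in large samples}\label{sec:large}

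The preceding theorems do not say how far $\rho$ is from $1$. To measure the gain, consider a sequence of populations with $N\to\infty$, with $k\ge0$ and $F$ held fixed. Recall that a rejective design is a Poisson design conditioned on having size $n$ \citep{Hajek}. The bounds in the next two conditions are uniform along the sequence.

\begin{assumptionC}\label{C2}
The design is rejective, the $\pi_i$'s are bounded away from $0$ and $1$, and the $X_i$'s are bounded.
\end{assumptionC}
\begin{assumptionC}\label{C3}
If $q_i$ is the vector of all monomials of degree at most two in $(\pi_i,X_i)$, then the smallest eigenvalue of $\sum_iq_iq_i^T/N$ is bounded away from $0$.
\end{assumptionC}
Condition C\ref{C3} says that the points $(\pi_i,X_i)$ do not concentrate on a quadric. For $k=0$, it says that the $\pi_i$'s do not concentrate on two values. Theorems \ref{thm:greg} and \ref{thm:ratio} show that some condition of this kind is needed.

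Let $r_i$ be the residuals from the population least squares regression of $Y_i$ on $\x_i$. Let $Z_1,\ldots,Z_N$ be any known, uniformly bounded numbers, for instance $Z_i=\pi_i$. Put $S_r^2=\sum_ir_i^2/N$ and $S_{zr}=\sum_iZ_ir_i/N$.

\begin{theorem}\label{thm:first}
Suppose that C\ref{C1} through C\ref{C3} hold, and let $\Yh$ be the calibration estimator. There are a constant $c>0$ and, for all sufficiently large $N$, a linear estimator $\Yh{}^*$ such that
\begin{equation}\label{eq:first}
\MSE(\Yh{}^*;Y)\le\MSE(\Yh;Y)-c\Big(\frac{S_{zr}^2}{n}+\frac{S_r^2}{n^2}\Big)\qquad\text{for all }Y\in\R^N .
\end{equation}
The weights of $\Yh{}^*$ are calibrated whenever those of $\Yh$ are, and positive whenever those of $\Yh$ are.
\end{theorem}

Inequality \eqref{eq:first} has no remainder term and places no condition on $Y$. In particular, it covers populations dominated by a few outliers.

\begin{remark}
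Take $k=0$ and a rejective $\pi$PS design, and let $Z_i$ be the size of unit $i$. Then $\Yh$ is the H\'ajek estimator, and $S_{zr}$ is the population covariance between the size and the study variable. Suppose that the sizes are i.i.d.\ on $[b_0,b_1]\subset(0,\infty)$ with at least three support points, and that $n/N\to\lambda\in(0,E(Z_1)/b_1)$. Then C\ref{C2} and C\ref{C3} hold almost surely for large $N$.
\end{remark}

\begin{remark}
The improved weights do not depend on the study variable. For a vector of means $\overline h$, they therefore reduce the MSE matrix in the positive semidefinite order. Hence they reduce the MSE of the linear term in the Taylor expansion of every smooth plug-in estimator $g(\hat{\overline h})$. When the original weights are positive, the improved ones also keep plug-in estimators of variances nonnegative.
\end{remark}

\section{Concluding discussion and remarks}\label{sec:disc}

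One principle lies behind all the results. A linear estimator can resist uniform improvement only if it is a best linear predictor, in the sense of \citet{Royall}, for some covariance structure. For the H\'ajek estimator there is a single candidate for that structure, up to scale. With three distinct inclusion probabilities, the candidate is not symmetric. This resembles the symmetry requirement found by \citet{Cohen} for linear estimators of a normal mean. Estimators that can be read both as calibration estimators and as predictors were proposed by \citet{SW} and \citet{Brewer} under the name ``cosmetic''. Theorems \ref{thm:greg} and \ref{thm:cal} give this property a justification that involves no model.

Several limits should be noted. Theorems \ref{thm:cal} and \ref{thm:table} allow an exceptional null set, and some exceptions do occur. For example, the PEML and GREG estimators agree when the size variable takes only two values. Condition C\ref{C3} fails for the PEML estimator under \eqref{eq:kappa}, so the gain in that case is not quantified here and may be very small. The constant in \eqref{eq:first} has not been optimized. For $k\ge2$, Theorem \ref{thm:greg} concerns linear competitors only. We make no claim about the exact MSE of nonlinear plug-in estimators. Nor do we treat Rao--Hartley--Cochran weights, which depend on a random grouping as well as on the sample.

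\section*{Appendix}

For a linear estimator, let $u_s\in\R^N$ have coordinates $w_i(s)1(i\in s)-1$. Then $N(\Yh-\overline Y)=u_s^TY$. Let $\cL$ be a subspace on which the estimator is exact, so that $u_s\in\cC:=\cL^\perp$ whenever $P(s)>0$. For $A\subseteq\mathcal P$, let $\cC_A$ consist of the vectors in $\cC$ that vanish outside $A$. For calibration estimators we take $\cL=\{(\x_i^T\beta)_{i=1}^N:\beta\in\R^{k+1}\}$. We write $e_i$ for coordinate vectors and put $\omega_i=\pi_i/(1-\pi_i)$.

The following two lemmas use classical methods. The first is a separation argument of the type found in \citet{LaMotte}. The second combines the method of \citet{Blyth}, a logarithmic cutoff as in \citet{BH}, and Joshi's device of restricting to coordinate planes to remove exceptional null sets \citep{J3}.

\begin{lemma}\label{lem:imp}
Under C\ref{C0}, each of the following conditions implies that the estimator is uniformly improvable.\\
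$(i)$ No nonzero symmetric bilinear form $\Sigma$ on $\cC$ satisfies
\begin{equation}\label{eq:orth}
\Sigma(u_s,b)=0\quad\text{for all $s$ with $P(s)>0$ and all }b\in\cC_s .
\end{equation}
$(ii)$ There are sets $A_j$ and a basis $\{b_j\}$ of $\cC$ such that, for each $j$, $b_j\in\cC_{A_j}$ and $\{u_s:s\supseteq A_j\}$ spans $\cC$.
\end{lemma}

\begin{proof}
The functions $W(Y)=\sum_s(u_s^TY)(b_s^TY)$, with $b_s\in\cC_s$, form a linear space of quadratic forms on $\R^N/\cL$. Its annihilator is the set of symmetric $\Sigma$ satisfying \eqref{eq:orth}. Under $(i)$, the space therefore contains a positive definite $W$. Subtracting $\epsilon b_s/P(s)$ from the weights changes $N^2\MSE$ by
\[
-2\epsilon W(Y)+\epsilon^2\sum_s(b_s^TY)^2/P(s),
\]
which is at most $-\epsilon W(Y)$ for small $\epsilon>0$. The original MSE is a quadratic form on $\R^N/\cL$, so it is bounded by a multiple of $W$. This gives \eqref{eq:ui}.

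Under $(ii)$, \eqref{eq:orth} forces $\Sigma(\cdot,b_j)=0$ for every $j$. Hence $(i)$ holds.
\end{proof}

\begin{lemma}\label{lem:adm}
Suppose that \eqref{eq:orth} holds for an inner product $\Sigma$ on $\cC$. Then no linear estimator dominates the given one. If also $\dim\cL\le2$, the given estimator is admissible.
\end{lemma}

\begin{proof}
We consider only samples with $P(s)>0$. Let $\Yh+\delta_s/N$ be a competitor whose MSE is nowhere larger, so that
\begin{equation}\label{eq:dom}
\sum_sP(s)\{2(u_s^TY)\delta_s(Y)+\delta_s(Y)^2\}\le0\qquad\text{for all }Y .
\end{equation}
Then each $\delta_s$ is locally bounded and vanishes on $\cL$. If $\delta_s=b_s^TY$ is linear, it follows that $b_s\in\cC_s$. Average \eqref{eq:dom} over a random $Y$ with $E\{(a^TY)(b^TY)\}=\Sigma(a,b)$ for $a,b\in\cC$. This gives $\sum_sP(s)\Sigma(b_s,b_s)\le0$, so every $b_s$ is zero.

Now let $\dim\cL\le2$ and let the $\delta_s$ be arbitrary. Define $Q:\R^N\to\cC$ by $\Sigma(a,QY)=a^TY$ for all $a\in\cC$. The matrix $Q$ is symmetric and positive semidefinite, and its kernel is $\cL$. The $\Sigma$-orthogonal complement of $\{Qe_j:j\notin s\}$ is $\cC_s$. By \eqref{eq:orth}, we therefore have $u_s=Qv_s$ for some $v_s$ that vanishes on $s$.

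Suppose that some $\delta_s$ is not identically zero. Consider the sets $A$ for which some $\delta_s$ with $s\supseteq A$ fails to vanish almost everywhere on some plane $\mathcal H=\{Y:Y_i=a_i\text{ for }i\in A\}$. Such sets exist, since we may take $A=s$. Choose one of least cardinality, together with its plane $\mathcal H$. If $s\not\supseteq A$, then minimality, applied to $A\cap s$, shows that $\delta_s=0$ almost everywhere on $\mathcal H$.

Let $\mu$ have density $\exp(-Y^TQY/2)$ with respect to Lebesgue measure on $\mathcal H$. Let $\psi$ be a Lipschitz function with compact support. If $s\supseteq A$, then $v_s$ is parallel to $\mathcal H$ and $\delta_s$ is constant along $v_s$. Integration by parts along $v_s$ gives
\[
\int(u_s^TY)\delta_s\psi^2\,d\mu=2\int\delta_s\psi\,(v_s^T\nabla\psi)\,d\mu .
\]
Integrating \eqref{eq:dom} against $\psi^2d\mu$ and applying the Cauchy--Schwarz inequality, we get
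\[
\sum_sP(s)\int\delta_s^2\psi^2\,d\mu\le C\int\|\nabla\psi\|^2\,d\mu ,
\]
where $C$ does not depend on $\psi$. Since $\dim\cL\le2$, we have $\mu(\|Y\|\le R)=O(R^2)$ as $R\to\infty$. For $\psi=\min\{1,(2-\log\|Y\|/\log R)_+\}$, summation over dyadic shells shows that the right side is $O(1/\log R)$. Letting $R\to\infty$, we find that all $\delta_s$ vanish almost everywhere on $\mathcal H$. This is a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:greg}}]
For $i\in s$, we have $\pi_i\{w_i(s)-1\}=1+\x_i^T\theta_s-\pi_i$, which is an affine function of $X_i$. Hence \eqref{eq:orth} holds for $\Sigma(a,b)=\sum_i\pi_ia_ib_i$. Since $\dim\cL=k+1$, both assertions follow from Lemma \ref{lem:adm}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:ratio}}]
Let $\cL$ be spanned by $X=(X_i)_{i=1}^N$, and write $\pi=(\pi_i)_{i=1}^N$. Put $f_i=\omega_i(e_i-\pi/n)$, whose coordinates sum to zero. For $a,b\in\cC$, define
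\begin{equation}\label{eq:B}
B(a,b)=a^T\sum_iX_ib_if_i=\sum_i\omega_iX_ia_ib_i-\frac1n\Big(\sum_i\pi_ia_i\Big)\Big(\sum_i\omega_iX_ib_i\Big).
\end{equation}
This form is symmetric exactly when the two linear functionals in its last term are linearly dependent on $\cC$. That is equivalent to the linear dependence of the vectors \eqref{eq:three}.

We first show that every bilinear form $\Sigma$ satisfying \eqref{eq:orth} is a multiple of $B$. For $b\in\cC$, there is a unique vector $y(b)$ with coordinate sum zero such that $\Sigma(a,b)=a^Ty(b)$ for all $a\in\cC$. The map $b\mapsto y(b)$ is linear. Let $y=y(e_i/X_i-e_j/X_j)$. By \eqref{eq:orth},
\[
\sum_{l\in s}y_l/\pi_l=0\qquad\text{for all }s\supseteq\{i,j\}.
\]
Since $3\le n<N$, any two units outside $\{i,j\}$ can be exchanged in some such sample. Therefore $y=\tau\pi+\alpha e_i+\beta e_j$ for some $\tau,\alpha,\beta$, and
\[
n\tau+\alpha+\beta=0=n\tau+\alpha/\pi_i+\beta/\pi_j .
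\]
These equations give $y=\mu_{ij}(f_i-f_j)$ for a scalar $\mu_{ij}=\mu_{ji}$. By linearity, for distinct $i,j,l$,
\[
\mu_{ij}(f_i-f_j)+\mu_{jl}(f_j-f_l)+\mu_{li}(f_l-f_i)=0 .
\]
As $N\ge4$, the vectors $f_i,f_j,f_l$ are linearly independent. Hence all $\mu_{ij}$ are equal, and $\Sigma$ is a multiple of $B$. If the vectors \eqref{eq:three} are independent, no nonzero multiple of $B$ is symmetric, and Lemma \ref{lem:imp}$(i)$ applies.

Suppose next that they are dependent, so that $B$ is symmetric. For $b\in\cC_s$, the vector $y=\sum_iX_ib_if_i$ has coordinate sum zero, and
\[
\sum_{l\in s}y_l/\pi_l=\sum_iX_ib_i\omega_i(1/\pi_i-1)=\sum_iX_ib_i=0 .
\]
Thus $B$ satisfies \eqref{eq:orth}. To see that it is positive definite, give $\cC$ the inner product $\langle a,b\rangle=\sum_i\omega_iX_ia_ib_i$. Let $g,h\in\cC$ represent the first and the second functional in the last term of \eqref{eq:B}. Explicitly, $h_i=1-\gamma/\omega_i$, where $\gamma=\sum_iX_i/\sum_i(X_i/\omega_i)>0$. Since $g$ and $h$ are linearly dependent, every eigenvalue of $B$ relative to $\langle\cdot,\cdot\rangle$ is either $1$ or
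\[
1-\langle g,h\rangle/n=1-\pi^Th/n=\gamma(N-n)/n>0 .
\]
Lemma \ref{lem:adm} now gives admissibility.

For $X_i\equiv1$, dependence means that the points $(\pi_i,\omega_i)$ are collinear. They lie on a strictly convex curve, so this happens exactly when at most two of them are distinct.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cal}}]
\emph{Step 1: reduction to one configuration.}
For almost every $X$, any $k+1$ of the $X_i$'s are affinely independent, and $\overline X$ is not in the affine hull of any $k$ of them. By Carath\'eodory's theorem, $\overline X$ is then interior to the simplex with vertices $\{X_i:i\in A_0\}$ for some set $A_0$ of $k+1$ units. Any unit $l\notin A_0$ can replace a suitable vertex: keep the facet through which the ray from $X_l$ through $\overline X$ leaves the simplex. In part $(i)$, we may therefore assume that $\pi_i$ is not constant on $A_0$.

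For each $l\notin A_0$, there is a vector in $\cC_{A_0\cup\{l\}}$ whose $l$th coordinate is $1$. These vectors form a basis of $\cC$. There are only finitely many pairs $(A_0,l)$. By Lemma \ref{lem:imp}$(ii)$, it thus suffices to fix $A=A_0\cup\{l\}$ and prove that
\begin{equation}\label{eq:rank}
\operatorname{rank}\{u_s:s\supseteq A\}=N-k-1
\end{equation}
almost everywhere on the open set $\mathcal D$ of those $X$ for which $\overline X$ is interior to the simplex of $A_0$. Equivalently, every $Y$ that is estimated without error by all $s\supseteq A$ should lie in $\cL$.

On $\mathcal D$, equation \eqref{eq:cal} has a unique solution for every $s\supseteq A$. This is clear for linear $F$. For nonlinear $F$, let $\Gamma'=F^{-1}$ and minimize the strictly convex function $\sum_{i\in s}\Gamma(\pi_iw_i)/\pi_i$ over the compact set of nonnegative calibrated weights. This set contains a strictly positive point and $\Gamma'(0+)=-\infty$. So the minimizer is strictly positive, and its Lagrange equations are \eqref{eq:cal}. The Jacobian of \eqref{eq:cal} in $\theta_s$ is positive definite. Hence the weights are real analytic in $X$ and in the positive numbers $\pi_i$. For fixed $\pi_i$'s, they are unchanged by invertible affine maps of $\R^k$.

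Use as coordinates $\overline X$ and the deviations $X_i-\overline X$, omitting one unit outside $A_0$. Membership in $\mathcal D$ says only that $k$ of the deviations in $A_0$ form a basis, and that the last is a combination of these with negative coefficients. So $\mathcal D$ has two connected components, and a reflection interchanges them. In part $(ii)$, positivity of the $X_{i1}$'s restricts $\overline X_1$ to a half-line, which leaves each component connected. A nonzero analytic function on a connected open set vanishes only on a null set. Applying this fact to a minor, we see that it is enough to find one configuration satisfying \eqref{eq:rank} in each component. Both constructions below can be carried out with either orientation.

Call the units outside $A$ \emph{free}, and divide them among cells $0,\ldots,k$. Put three in cell $1$, one in each of the cells $2,\ldots,k$, and the other $N-2k-4$ in cell $0$. A sample $s\supseteq A$ has $m=n-k-2$ free units, and our assumptions give $3\le m\le N-2k-4$.

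\smallskip
\emph{Step 2: a configuration for $(i)$.}
Choose $i_0\in A_0$ with $\pi_{i_0}\ne\pi_l$. Add $i_0$ and $l$ to cell $0$, and add one of the other units of $A_0$ to each remaining cell. Let $X_i$ be constant on cells, with affinely independent values. For every $F$, we then have $N\Yh=\sum_hN_h\hat Y_h$. Here $N_h$ is the size of cell $h$, and $\hat Y_h$ is the H\'ajek mean of its sampled units.

Suppose that $Y$ is estimated without error by all $s\supseteq A$. For $j=1,2$, consider samples with $j$ free units from cell $1$ and $m-j$ from cell $0$. In each of these two cells, some but not all of the free units are sampled. Fix $h\in\{0,1\}$. For given $j$, the value $c_j$ of $\hat Y_h$ cannot depend on which free units are chosen. Exchanging them shows that $Y_i=c_j+\tau_j\pi_i$ on the free units of the cell, for some $\tau_j$. Moreover,
\[
\sum_{i\in A\,\cap\,\text{cell }h}(Y_i-c_j)/\pi_i+m_j\tau_j=0,
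\]
where $m_j$ is the number of free units sampled from the cell. If $\pi_i$ varies over these free units, then $(c_1,\tau_1)=(c_2,\tau_2)$, and $m_1\ne m_2$ forces $\tau_1=0$. Whether or not it varies, $Y_i$ is therefore constant on the free units of each cell. Subtracting an element of $\cL$, we may assume that $Y$ vanishes outside $A$.

Let $S_h$ be the sum of $Y_i/\pi_i$ over cell $h$, and let $D_h(s)$ be the sum of $1/\pi_i$ over its sampled units. Then
\begin{equation}\label{eq:cells}
\sum_hN_hS_h/D_h(s)=\sum_{i\in A}Y_i\qquad\text{for all }s\supseteq A .
\end{equation}
We claim that $S_0=S_1=0$. If $\pi_i$ varies over the free units of one of these two cells, an exchange gives $S_h=0$ for that cell, and changing $j$ gives it for the other. Otherwise,
\[
\frac{N_0S_0}{\alpha_0-\beta_0j}+\frac{N_1S_1}{\alpha_1+\beta_1j}
\]
is constant for $j=0,1,2$, where the $\alpha$'s and $\beta$'s are positive. Clearing denominators gives a polynomial of degree at most two with three roots, so the expression is constant identically in $j$. Its two possible poles are distinct, and the claim follows.

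Exchanging a free unit of cell $0$ for the free unit of cell $h\ge2$ now gives $S_h=0$. Hence $Y$ is supported on $\{i_0,l\}$, and $Y_{i_0}/\pi_{i_0}+Y_l/\pi_l=0$. By \eqref{eq:cells}, also $Y_{i_0}+Y_l=0$. Thus $Y=0$, which proves \eqref{eq:rank}.

\smallskip
\emph{Step 3: a configuration for $(ii)$.}
First take $\pi_i\equiv n/N$. Let $\{X_i:i\in A_0\}$ be a simplex with centroid $0$, let $X_l=0$, and put $V=\sum_{i\in A_0}X_iX_i^T$. Place the free units of cell $0$ at $0$, and those of cell $h\ge1$ at $\epsilon e_h\in\R^k$. For small $\epsilon>0$, this configuration belongs to $\mathcal D$.

If $Y$ is estimated without error by all $s\supseteq A$, exchanges within cells show that it is constant on the free units of each cell. We may again assume that it vanishes outside $A$. So it remains to show that the vectors $(w_i(s)-1)_{i\in A}$ span $\R^{k+2}$.

Use $k+2$ samples whose vectors of counts in cells $1,\ldots,k$ are $\nu=0,e_1,\ldots,e_k,2e_1$. Write $w_i=(N/n)F(\alpha+\zeta^TX_i)$. At $\epsilon=0$, the solution of \eqref{eq:cal} is $(\alpha,\zeta)=0$, and the Jacobian is $(N/n)\operatorname{diag}(n,V)$. By the implicit function theorem, $\alpha=O(\epsilon)$ and
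\[
\zeta=\epsilon\zeta_\nu+O(\epsilon^2),\qquad\zeta_\nu=V^{-1}\{(n/N)(3,1,\ldots,1)^T-\nu\}.
\]
Taylor expansion about $\alpha$ gives
\begin{align*}
w_l-1&=N/n-1+O(\epsilon),\\
\textstyle\sum_{i\in A_0}(w_i-1)X_i&=(N/n)\,\epsilon V\zeta_\nu+O(\epsilon^2),\\
\textstyle\sum_{i\in A_0}(w_i-w_l)&=\{N/(2n)\}F''(0)\,\epsilon^2\zeta_\nu^TV\zeta_\nu+O(\epsilon^3).
\end{align*}
The left sides are linear functions of $(w_i-1)_{i\in A}$. The only affine relation among the $\zeta_\nu$'s is the second difference along $\nu=0,e_1,2e_1$. The positive definite form $\zeta^TV\zeta$ does not satisfy that relation. Hence the $k+2$ vectors $(1,\zeta_\nu^T,\zeta_\nu^TV\zeta_\nu)$ are linearly independent, and \eqref{eq:rank} holds for small $\epsilon>0$.

Finally, add a large constant to every $X_{i1}$. As this constant increases, the probabilities \eqref{eq:kappa} tend to $n/N$. By translation invariance and continuity, \eqref{eq:rank} then holds for these probabilities as well.
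\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:table}}]
We may assume that the $X_i$'s are distinct. The GREG and PEML columns follow from Theorems \ref{thm:greg} and \ref{thm:cal}$(ii)$. The HT, H\'ajek and ratio columns follow from Theorem \ref{thm:ratio}. For the ratio estimator under the LMS design, note that $\pi_i=a+bX_i$ with $0<a<1$ and $b>0$. After multiplication by $1-\pi_i$, the vectors \eqref{eq:three} then span all quadratic polynomials in $X_i$, so they are independent. Under a $\pi$PS design, the product estimator equals the HT estimator.

It remains to treat the product estimator under SRSWOR and the LMS design. In both cases the numbers $X_j/\pi_j$ are distinct. Fix $i$, and suppose that $\Yh_{PR}=\overline Y$ for all $s\ni i$. Two disjoint exchanges produce four such samples in which $\hat{\overline X}_{HT}$ equals $\alpha$, $\alpha+\beta$, $\alpha+\gamma$ and $\alpha+\beta+\gamma$, with $\alpha,\beta,\gamma>0$. Since $\Yh_{HT}$ is a sum over the sampled units,
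\[
\overline Y\Big(\frac1\alpha-\frac1{\alpha+\beta}-\frac1{\alpha+\gamma}+\frac1{\alpha+\beta+\gamma}\Big)=0 .
\]
The bracket is positive by strict convexity. So $\overline Y=0$, and $\Yh_{HT}=0$ for all $s\ni i$. It follows that $Y_j=\tau\pi_j$ for $j\ne i$ and $Y_i=-(n-1)\tau\pi_i$, for some $\tau$. Summing gives $n\tau(1-\pi_i)=0$, and hence $Y=0$. Lemma \ref{lem:imp}$(ii)$ now applies with $\cL=\{0\}$, $A_i=\{i\}$ and $b_i=e_i$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:first}}]
Products and quotients of vectors in $\R^N$ are taken coordinatewise. A vector is \emph{bounded} if it is nonrandom, does not depend on $Y$, and has coordinates bounded uniformly in $N$. All order terms are uniform in $Y$ and in the units. Put
\[
\xi_i=1(i\in s)-\pi_i,\quad\xi(a)=\sum_ia_i\xi_i,\quad p=\pi(1-\pi),\quad t=r/\pi,\quad L_a=a^Tr .
\]
We also use $\xi(\cdot)$ with vector or matrix coefficients. Let $M=\sum_i\x_i\x_i^T$ and $M_s=\sum_{i\in s}\x_i\x_i^T/\pi_i$. By C\ref{C3}, $M^{-1}=O(1/N)$. Hence the orthogonal projection $\Pi$ onto $\cL$ maps bounded vectors to bounded vectors. A \emph{flat form} means $r^T\Lambda r$, where $\Lambda$ is a nonrandom symmetric matrix, not depending on $Y$, with entries $O(1/N)$.

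\smallskip
\emph{Step 1: moments of the design.}
Theorem 1 of \citet{BLR} gives, for fixed $m\ge2$ and uniformly over distinct units,
\[
\Pr(i_1,\ldots,i_m\in s)=\pi_{i_1}\cdots\pi_{i_m}\Big\{1-D^{-1}\sum_{j<l}(1-\pi_{i_j})(1-\pi_{i_l})+O(D^{-2})\Big\}.
\]
Here $D$ is the variance of the size of the underlying Poisson sample with mean size $n$. We have $D\sim\sum_ip_i$ \citep{Hajek}, which is of order $N$. Therefore $E\xi_i\xi_j=-p_ip_j/D+O(N^{-2})$ for $i\ne j$, and a product of three or four distinct $\xi_i$'s has expectation $O(N^{-2})$. Using $\xi_i^2=p_i+(1-2\pi_i)\xi_i$ for repeated indices, we obtain, for bounded $a$ and $b$,
\begin{equation}\label{eq:mom}
\begin{aligned}
E\{\xi_i\xi(a)\}&=p_ia_i-p_i\,p^Ta/D+O(1/N),\\
E\{\xi_i\xi_j\xi(a)\}&=1(i=j)(1-2\pi_i)E\{\xi_i\xi(a)\}+O(1/N),\\
E\{\xi_i\xi_j\xi(a)\xi(b)\}&=1(i=j)\,p_iE\{\xi(a)\xi(b)\}+O(1).
\end{aligned}
\end{equation}
For bounded $v$ with $\pi^Tv=0$, put $T_v=\xi(v/(1-\pi))$. The first line gives $E(\xi_iT_v)=\pi_iv_i+O(1/N)$.

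Let $G$ be the event that $|\xi(a)|\le\sqrt N\log N$ for each of the boundedly many bounded vectors $a$ that occur below. The indicators of a rejective sample are negatively associated \citep[see][]{BC}, so Hoeffding's inequality applies to them. Hence $\Pr(G^c)$ decreases faster than any power of $N$.

\smallskip
\emph{Step 2: expansions on $G$.}
Put $H=N(\Yh-\overline Y)$ and $\theta^0=-M^{-1}\xi(\x/\pi)$. On $G$, we have $M_s=M+O(\sqrt N\log N)$. The inverse function theorem then shows that \eqref{eq:cal} is solvable for large $N$, with $\theta_s=\theta^0+O(N^{-1}\log^2N)$. By calibration, $H=\sum_{i\in s}t_iF(\x_i^T\theta_s)$.

For bounded $b\in\cC$, define on $G$ the statistic
\[
\hat L_b=\sum_{i\in s}b_i(Y_i-\x_i^T\hat\beta_s)/\pi_i,\qquad\hat\beta_s=M_s^{-1}\sum_{i\in s}\x_iY_i/\pi_i .
\]
It is linear in the sampled $Y_i$'s, has coefficients $O(1)$, and vanishes for $Y\in\cL$. Since $\sum_ir_i\x_i=0$, Taylor expansion gives
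\begin{equation}\label{eq:exp}
H=\xi(t)-R_1+K+\varrho,\qquad\hat L_b=L_b+\xi(bt)-R_b+\varrho_b,
\end{equation}
where
\[
R_a=\xi(a\x/\pi)^TM^{-1}\xi(t\x),\qquad K=\tfrac12F''(0)\sum_ir_i(\x_i^T\theta^0)^2 .
\]
In the norm $\|W\|_G=\{E(W^21_G)\}^{1/2}$, and for bounded $a$, we have
\begin{equation}\label{eq:norms}
\begin{gathered}
\|\xi(at)\|_G=O(\|r\|),\qquad\|R_a\|_G+\|K\|_G=O(\|r\|N^{-1/2}\log^2N),\\
\|\varrho\|_G+\|\varrho_b\|_G=O(\|r\|N^{-1}\log^3N).
\end{gathered}
\end{equation}
The first bound follows from $E\xi_i\xi_j=O(1/N)$ for $i\ne j$. The others follow from the first, the definition of $G$, and $\sum_i|r_i|\le\sqrt N\|r\|$.

\smallskip
\emph{Step 3: cross moments.}
Let $b\in\cC$ and $v$ be bounded, with $\pi^Tv=0$. We claim that
\begin{align}
E(H\hat L_b1_G)&=\sum_ib_ir_i^2/\omega_i+\text{a flat form}+o(\|r\|^2),\label{eq:c1}\\
E(H\hat L_bT_v1_G)&=L_bL_v+\sum_id_ir_i^2/\omega_i+\text{a flat form}+o(L_b^2+\|r\|^2),\label{eq:c2}
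\end{align}
where the flat forms do not depend on the choice of $G$, and
\begin{equation}\label{eq:d}
d=(1-\omega)bv-b\,\Pi v-\Pi(bv),\qquad\text{so that}\qquad\Pi d=-\Pi\{b(\omega v+\Pi v)\}.
\end{equation}

To prove \eqref{eq:c2}, multiply the expansions in \eqref{eq:exp}. By \eqref{eq:norms}, up to the stated error we need to keep only
\[
T_v\big[\{L_b+\xi(bt)\}\{\xi(t)-R_1+K\}-\xi(t)R_b\big].
\]
This is bounded by a power of $N$ times $\|r\|^2$, so the indicator $1_G$ may be dropped. Note that $p_it_i^2=r_i^2/\omega_i$ and $(1-2\pi_i)\pi_i=p_i(1-\omega_i)$. By \eqref{eq:mom}, the following identities hold modulo flat forms:
\begin{align*}
E\{T_vL_b\xi(t)\}&\equiv L_bL_v,&
E\{T_v\xi(bt)\xi(t)\}&\equiv\textstyle\sum_i(1-\omega_i)b_iv_ir_i^2/\omega_i,\\
E\{T_v\xi(bt)R_1\}&\equiv\textstyle\sum_ib_i(\Pi v)_ir_i^2/\omega_i,&
E\{T_v\xi(t)R_b\}&\equiv\textstyle\sum_i\{\Pi(bv)\}_ir_i^2/\omega_i .
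\end{align*}
Also, $E(T_vR_1)$, $E(T_vK)$ and each $E(T_vK\xi_j)$ are linear forms in $r$ with coefficients $O(1/N)$. This follows by summing the last two lines of \eqref{eq:mom} against bounded vectors. So the three remaining terms are flat, and \eqref{eq:c2} is proved.

For \eqref{eq:c1}, we have $|L_b|=O(\sqrt N\|r\|)$, so only $\xi(t)\xi(bt)+L_b\{\xi(t)-R_1+K\}$ needs to be kept. The first term gives the diagonal sum and a flat form. The second has a flat expectation.

From \eqref{eq:mom}--\eqref{eq:norms} we also get
\begin{equation}\label{eq:second}
E(\hat L_b^2T_v^21_G)\le CN(L_b^2+\|r\|^2),\qquad E(\hat L_b^21_G)\le CN\|r\|^2 .
\end{equation}

\smallskip
\emph{Step 4: a correction with a positive diagonal.}
We construct a combination $\Phi_0$ of products $\hat L_bT_v$ for which the terms $L_bL_v$ add up to zero and the vectors $\Pi d$ add up to the constant vector $1$. Condition C\ref{C3} allows us to find a bounded vector having prescribed bounded averages against linearly independent polynomials of degree at most two in $(\pi_i,X_i)$. One takes a linear combination of those polynomials and inverts their Gram matrix.

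If $k=0$, choose bounded $a$ and $v$ with
\[
\pi^Ta=0,\quad1^Ta=N,\qquad\pi^Tv=1^Tv=0,\quad\omega^Tv=N .
\]
The conditions on $v$ prescribe the averages of $v/(1-\pi)$ against $\pi(1-\pi)$, $1-\pi$ and $\pi$, so they can be met. Put $\Phi_0=\hat L_{a-1}T_v-\hat L_vT_a$. The products $L_aL_v$ cancel, and \eqref{eq:d} gives
\[
\Pi d=-\Pi\{(a-1)\omega v\}+\Pi\{v(\omega a+1)\}=1 .
\]

If $k\ge1$, put $v_i=X_{i1}-\sum_j\pi_jX_{j1}/n$. Then $\pi^Tv=0$, $\Pi v=v$ and $L_v=0$. The $2k+2$ coordinates of $(1-\pi_i)\x_i$ and $v_i\x_i$ are linearly independent as polynomials. This holds uniformly in $N$, because the constant in $v_i$ stays in a compact set. Prescribing the averages of $b/(1-\pi)$ against them, we obtain a bounded $b$ with
\[
\sum_ib_i\x_i=0,\qquad\sum_ib_iv_i\x_i/(1-\pi_i)=-\sum_i\x_i .
\]
For $\Phi_0=\hat L_bT_v$, equation \eqref{eq:d} gives $\Pi d=-\Pi\{bv/(1-\pi)\}=1$.

In either case, let $\mathcal B$ consist of the subscripts of $\hat L$ in $\Phi_0$, together with $Z-\Pi Z$. Put $U=\sum_{b\in\mathcal B}L_b^2$, so that $U\ge N^2S_{zr}^2$. For any $b$, write $b^\circ=b-(\pi^Tb/n)1$. Then $\pi^Tb^\circ=0$ and $L_{b^\circ}=L_b$. Define
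\[
\Phi_1=\Phi_0+\eta\sum_{b\in\mathcal B}\hat L_bT_{b^\circ},
\]
and let $d^*$ be the corresponding combination of the vectors \eqref{eq:d}. For a small fixed $\eta>0$, every coordinate of $\Pi d^*$ is at least $1/2$. Put $\Phi_2=\Phi_1+\hat L_{\Pi d^*-d^*}$. By \eqref{eq:c1}, \eqref{eq:c2} and C\ref{C2}, there are a constant $c_0>0$ and a flat form $r^T\Lambda r$ such that
\[
E(H\Phi_21_G)\ge\eta U+2c_0\|r\|^2+r^T\Lambda r-o(U+\|r\|^2).
\]

\smallskip
\emph{Step 5: removal of the flat form.}
Let $|\Lambda_{ij}|\le C_0/N$. The squared eigenvalues of $\Lambda$ sum to at most $C_0^2$, so at most $C_0^2/c_0^2$ eigenvalues lie below $-c_0$. By the eigenvalue equation, the corresponding unit eigenvectors have coordinates at most $C_0/(c_0\sqrt N)$ in absolute value. Multiply these eigenvectors by $\sqrt N$ and apply $I-\Pi$. We obtain boundedly many bounded vectors $h_j\in\cC$ such that
\[
r^T\Lambda r\ge-c_0\|r\|^2-(C_0/N)\sum_jL_{h_j}^2 .
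\]
Put $\Phi=\Phi_2+(C_0/N)\sum_j\hat L_{h_j}T_{h_j^\circ}$. Since $L_{h_j}^2=O(N\|r\|^2)$, equation \eqref{eq:c2} shows that the added term contributes $(C_0/N)\sum_jL_{h_j}^2+o(\|r\|^2)$ to the cross moment with $H$. Together with \eqref{eq:second}, this gives constants $c_1,C_1>0$ such that, for all large $N$ and all $Y$,
\[
E(H\Phi1_G)\ge c_1(U+\|r\|^2),\qquad E(\Phi^21_G)\le C_1N(U+\|r\|^2).
\]

Now define $\Yh{}^*=\Yh-(c_1/C_1)N^{-2}\Phi1_G$. Expanding the square, we get
\[
\MSE(\Yh{}^*;Y)-\MSE(\Yh;Y)\le-\frac{c_1^2}{C_1}\,\frac{U+\|r\|^2}{N^3}\le-\frac{c_1^2}{C_1}\Big(\frac{S_{zr}^2}{N}+\frac{S_r^2}{N^2}\Big).
\]
As $n/N$ is bounded away from $0$, this proves \eqref{eq:first}. The event $G$ does not depend on $Y$, and $\Phi$ is linear in the sampled values and vanishes on $\cL$. So $\Yh{}^*$ is linear, and calibration is preserved. Off $G$, the weights are unchanged. On $G$, they equal $1/\pi_i+O(N^{-1/2}\log N)$, and hence they are positive for large $N$.
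\end{proof}

\end{document}
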